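# Identifiability Is Enough: Root-$n$ Rates for Amortized Causal Effect Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal foundation models learn from simulated data to output a posterior distribution for a causal effect. Balazadeh et al. proved that the mean of this posterior is consistent if and only if the training prior is identifiable. Their theorem and its later extensions give no rate. We show that the same condition is equivalent to a finite-sample root-$n$ guarantee whenever the prior comes from a subanalytic simulator. This class contains random neural networks with bounded weights and noise. We assume no likelihood, overlap condition, or identification formula. Without identifiability, the posterior still approaches its limit at a polynomial rate. We also bound the error of a network trained on finitely many tasks and deployed under a misspecified prior. Examples show that our almost sure rate is sharp and that smoothness of the simulator alone gives no rate.

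## 1 Introduction

Prior-fitted networks (PFNs) replace inference on each dataset with a single round of training on simulated ones [25, 18]. CausalPFN [3] brought this approach to causal effect estimation under ignorability. Related models now cover instruments, front-door adjustment, proxies, and general hidden confounding [22, 24, 26].

The main theorem of Balazadeh et al. [3] says when the training target recovers the true effect: exactly when the prior is identifiable. It does not say how much data is needed. They list finite-sample guarantees and robustness to misspecification as open problems.

Standard contraction theory is hard to apply here. The laws produced by a neural simulator can be mutually singular, so there may be no likelihood. Identifiability holds only almost everywhere, and the effect can be a discontinuous function of the observational law.

We use a different property of these priors: they are finite programs built from arithmetic, comparisons, and analytic functions. Our contributions are: ***(i)*** For such *tame* priors, identifiability is equivalent to finite-sample posterior contraction at rate $n^{-1/2}$. ***(ii)*** Every tame prior, identifiable or not, has a posterior that converges at a polynomial rate. ***(iii)*** The almost sure rate extends to unbounded weights and unbounded architectures. ***(iv)*** Under identifiability, polynomially many training tasks suffice, and misspecification costs a power of its size. ***(v)*** No rate holds for arbitrary identifiable priors, even with a $C^\infty$ simulator.

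## 2 Background

**Causal Effect Estimation.** A data-generating process (DGP) $P^\psi$ is a law for covariates $X\in\mathbb R^d$, a treatment $T$ in a finite set $\mathcal T\subset\mathbb R$, and potential outcomes $(Y_t)_{t\in\mathcal T}$. We observe $Z=(X,T,Y_T)$, with law $P^\psi_{\rm obs}$. The conditional expected potential outcome (CEPO) is $\mu_t(x;\psi)=\mathbb E^\psi[Y_t\mid X=x]$. Fix $t$ throughout.

**Posterior Predictive Distributions.** Draw $\psi\sim\pi$. Given $\psi$, draw independent observations $Z_1,Z_2,\ldots\sim P^\psi_{\rm obs}$ and a query $X_0\sim P^\psi_X$. Probabilities refer to this joint law. Put
$$\mu^\star=\mu_t(X_0;\psi),\qquad \mathcal F_n=\sigma(X_0,Z_1,\ldots,Z_n),$$
$$\pi_n=\mathrm{Law}(\mu^\star\mid\mathcal F_n),\qquad \pi_\infty=\mathrm{Law}(\mu^\star\mid P^\psi_{\rm obs},X_0).$$
We call $\pi_n$ the CEPO posterior predictive distribution (CEPO-PPD).

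This is how queries are drawn in training. The formal statement in [3] corresponds instead to drawing $X_0$ independently from the prior marginal of $X$. Our results hold for both schemes (Appendix B.2).

**Definition 1 (CEPO-Identifiability).** The prior is *identifiable* if $\mu^\star$ is almost surely a measurable function of $(P^\psi_{\rm obs},X_0)$. Equivalently, $\pi_\infty=\delta_{\mu^\star}$ almost surely.

Proposition 1 of [3] states that, under measurability and integrability conditions, the mean of $\pi_n$ converges almost surely to $\mu^\star$ if and only if $\pi$ is identifiable.

## 3 The Mathematical Framework of Tame Priors

A set or function is *subanalytic* (globally subanalytic) if it has a first-order definition using real constants, $+$, $\times$, $<$, and analytic functions restricted to compact boxes inside their domains.

**Definition 2 (Tame Prior).** A prior is *tame* if
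$$(X,T,(Y_t)_{t\in\mathcal T})=G(\psi,U),$$
where $G$ is bounded and subanalytic, and $\psi\in(0,1)^p$ and $U\in(0,1)^l$ are independent with bounded subanalytic densities. Each row uses a fresh copy of $U$.

Consider a program with a bounded number of steps and bounded output. It is tame if each step is one of the following:

- a draw from a fixed uniform, finitely supported, or truncated Gaussian law;
- an arithmetic operation, root, comparison, or table look-up;
- an analytic function whose argument stays in a compact part of its domain.

This includes ReLU, ELU, tanh, and sigmoid networks, random choice from a finite list of graphs, discretized columns, heteroscedastic noise, and resampling from real tables. These are the building blocks of the TabPFN and CausalPFN generators, with Gaussian draws truncated at any fixed level.

**Finite-Sample Estimation of CEPOs.** Write $W_1$ for the Wasserstein distance and set
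$$\epsilon_n=\sqrt{\log\log(16n)/n}.$$
The following result is stated formally and proved in Appendix B.

**Theorem 1 (Informal).** *For every tame prior there are $C,K<\infty$ and $\kappa>0$ such that*
$$\mathbb E\,W_1(\pi_n,\pi_\infty)\le Cn^{-\kappa}\qquad\text{for all }n\ge1.$$
*Moreover, the prior is identifiable **if and only if**, for all $n\ge1$ and $\eta\in(0,\frac12]$,*
$$\pi_n\big(\{v:|v-\mu^\star|\le\eta^{-K}n^{-1/2}\}\big)\ge1-\eta\quad\text{with probability at least }1-\eta.$$
*In that case the bound holds for all $n$ simultaneously when $n^{-1/2}$ is replaced by $\epsilon_n$.*

*(Proof sketch)* The observational law is determined by $2p+1$ exponential moments. We show that, after discarding probability $\eta$, an identifiable CEPO is an $\eta^{-K}$-Lipschitz function of these moments and the query. The classical Łojasiewicz inequality does not give this, because integrating out the noise creates logarithms, which are not subanalytic. We prove a substitute for logarithms with restricted range. Empirical moments then give a root-$n$ estimator, and a martingale inequality transfers its accuracy to the posterior.

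*(Remark 1)* Under ignorability the CEPO is a regression function, so regression arguments offer another route to rates. Theorem 1 needs no such representation. It applies whether identification comes from instruments, proxies, or functional restrictions that the designer of the prior never wrote down.

*(Remark 2)* The same proof covers conditional and average treatment effects. Only the estimand under consideration has to be identifiable.

The almost sure statement holds for a larger class.

**Corollary 2.** *Let $\pi$ be a countable mixture of priors that satisfy Definition 2, except that $\psi$ may have any Lebesgue density. Then $\pi$ is identifiable if and only if, almost surely, there is a finite $L$ with*
$$\pi_n(\{v:|v-\mu^\star|>L\epsilon_n\})\longrightarrow0.$$

Splitting the parameter space into boxes shows that this covers networks with untruncated Gaussian weights and with unbounded random depth and width.

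## 4 Implementing the Estimator

Theorem 1 concerns the exact posterior. We now give a trained point estimator. Rescale all variables to $[-1,1]$, and let $|\cdot|$ denote the maximum norm.

**Architecture.** Let $q=2p+1$ and $k=q+d$. For frequencies $\xi_1,\ldots,\xi_q\in[-1,1]^{d+2}$, summarize the context and query by
$$\widehat\Theta_n=\Big(\frac1n\sum_{i\le n}e^{\langle\xi_1,Z_i\rangle},\ldots,\frac1n\sum_{i\le n}e^{\langle\xi_q,Z_i\rangle},\,X_0\Big)\in\mathbb R^k.$$

**Training.** Simulate $M$ independent tasks with context length $n_0$, obtaining summaries $\theta_i$ and labels $\mu_i^\star$. Minimize $\sum_i|v_i-\mu_i^\star|$ over $v\in[-1,1]^M$ subject to $|v_i-v_j|\le L|\theta_i-\theta_j|$. This is a linear program. The predictor is the ReLU network
$$\hat h(\theta)=\min\big\{1,\ \min_i\,(v_i+L|\theta-\theta_i|)\big\}.$$

**Misspecification.** A test task is a random triple $(Q,X',\mu')$, independent of training. It consists of an observational law on $[-1,1]^{d+2}$, a query, and the true CEPO. Let $\widehat\Theta'_n$ summarize $X'$ and $n$ independent rows from $Q$. Define
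$$\Delta=\inf\ \mathbb E\big[W_1(Q,P^\psi_{\rm obs})+|X'-X_0|+|\mu'-\mu^\star|\big],$$
where the infimum is over couplings of test and training tasks. The test distribution need not be tame, and it may be singular to the prior.

**Theorem 3.** *Let $\pi$ be tame and identifiable. For almost every choice of frequencies there are $C<\infty$ and $\kappa>0$ such that, for all $L,M,n_0,n\ge1$ and every test distribution,*
$$\mathbb E\,|\hat h(\widehat\Theta'_n)-\mu'|\le C\Big[L^{-\kappa}+L\big(M^{-1/(k+1)}+n_0^{-1/2}+n^{-1/2}+\Delta\big)\Big].$$

If the sum in parentheses is at most $\delta\le1$, choosing $L=\delta^{-1/(1+\kappa)}$ gives error $O(\delta^{\kappa/(1+\kappa)})$. The test context may be longer than the training contexts. The proof is in Appendix C.

## 5 Examples

Three examples, constructed in Appendix D, mark the limits of Theorem 1.

**Proposition 4.**

*(a) For some strongly ignorable tame prior, $\limsup_n|\mathrm{median}(\pi_n)-\mu^\star|/\epsilon_n>0$ almost surely.*

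*(b) For every integer $j\ge1$ there is an identifiable tame prior such that, with probability at least $\frac12$, $|\mathrm{mean}(\pi_n)-\mu^\star|\ge n^{-1/j}/8$ for all $n$.*

*(c) For every positive sequence $\alpha_n\to0$ there is an identifiable prior with the following properties. It satisfies Definition 2 with $G$ infinitely differentiable instead of subanalytic. Every sequence of estimators has $\limsup_n|\hat\mu_n-\mu^\star|/\alpha_n=\infty$ with probability at least $\frac12$.*

By (a), the iterated logarithm is necessary. By (b), no exponent $\kappa$ serves all tame priors. Part (b) also shows that the posterior mean can be polynomially slower than the median, which attains the root-$n$ rate by Theorem 1. By (c), a rate requires an assumption beyond those of [3].

## 6 Related Work

**Consistency of Causal PFNs.** The closest result is [3, Proposition 1], which builds on Doob's theorem [11]. Muller et al. [24, Theorem A.4] prove a version for conditional treatment effects and add posterior concentration. Robertson et al. [26] and Bellot and Dhir [5] describe the limit without identifiability. These statements are qualitative. Melnychuk et al. [23] obtain asymptotic normality for a corrected posterior of the average effect, using ignorability and conditions on the nuisance posteriors.

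**Rates from Identifiability.** Rothenberg [27] relates local identifiability to nonsingular Fisher information in regular models. Watanabe [29] treats singular models with analytic likelihoods. Belkin and Sinha [4] use real algebraic geometry to learn families whose moments are polynomial in the parameters, and their strategy is the nearest precedent for ours. Recent finite-sample results impose likelihood regularity [2, 20]. Theorem 1 requires neither a likelihood nor polynomial moments, and it also covers non-identifiable estimands. Yuan and Liu [32] show in another setting that identifiability need not give a polynomial rate.

**Techniques.** The $2p+1$ dimension count follows Sontag [28] and Amir et al. [1]. See [30] for low-dimensional sketches in simulation-based inference. Transferring rates to a posterior by martingales goes back to [7, 8], and learning with Lipschitz functions to [21]. Kaiser [19] studies the growth of compositions of subanalytic functions and logarithms. Our Lemma 5 permits arbitrary quantifiers but restricts the range of the logarithm. Its proof uses the splitting of monomials into flat and steep parts familiar from transseries [17].

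## 7 Conclusions, Limitations, and Future Work

For tame priors, the condition that characterizes consistency also characterizes root-$n$ contraction. Several limitations remain. ***(i)*** The constants depend on the prior and are not explicit. ***(ii)*** Row-level Gaussian noise must be truncated. Infinite-dimensional priors and generators that couple rows through sample statistics are not covered. ***(iii)*** As in [3], the posterior guarantees are relative to the prior and do not hold uniformly over DGPs. ***(iv)*** Theorem 3 concerns a pooling network. Extending it to transformers trained by gradient descent is open.

## A Notation, Definitions, and Assumptions

We rescale so that the coordinates of $G$ lie in $[-1,1]$. Constants $C,c>0$ may change between lines. We write $\mathcal H^r$ for Hausdorff measure and $f_a(v)=(v-a)_+$.

**Definable Sets.** "Definable" means first-order definable, with real parameters, in $\mathbb R_{\rm an,exp}$: the real field with restricted analytic functions and $\exp$. This structure is o-minimal [14]. We use the following standard consequences [12, 31].

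- Definable sets have finite $C^1$ cell decompositions. They are Lebesgue-null exactly when they have empty interior. Definable functions are Borel, and are $C^1$ near almost every point of their domains.
- Dimension does not increase under definable maps, and is at most base dimension plus maximal fiber dimension. The frontier $\overline S\setminus S$ of a nonempty set has smaller dimension than $S$. Definable surjections have definable sections.
- In a definable family, the number of connected components is bounded. If its members are uniformly bounded and have dimension at most $r$, their $\mathcal H^r$ measures are bounded.

For a definable family of sets $V\subset(0,1)^m$, it follows that
$$\mathrm{vol}\{\omega\in V:\mathrm{dist}(\omega,\mathbb R^m\setminus V)<\delta\}\le C\delta.\tag{1}$$
To see this, erode $V$ by a segment of half-length $\delta$ in each coordinate direction in turn. At each step, lines meet the current set in boundedly many intervals, so the loss is $O(\delta)$.

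**Integration.** Call a function *log-subanalytic* if it has the form $F(x,\log g_1(x),\ldots,\log g_j(x))$, with $F$ and the positive functions $g_i$ subanalytic. Such functions are definable. The class is closed under forming tuples and composing with subanalytic maps on either side.

**Fact A** ([10]; see also [9]). *If $F\ge0$ is subanalytic, then $\{x:\int F(x,z)\,dz<\infty\}$ is subanalytic. On this set the integral is a polynomial in subanalytic functions and logarithms of positive subanalytic functions.*

**Surreal Numbers.** The field $\mathbf{No}$ consists of all series $\sum r_{\mathfrak m}\mathfrak m$ with real coefficients, supported on a reverse well-ordered subset of its monomial group $\mathfrak M$. It has the order and field operations of Hahn series. Let $\mathbb J$ be the additive group of series supported on monomials greater than $1$.

**Fact B** ([13, 16]; see also [6]). *With restricted analytic functions evaluated by Taylor expansion and with Gonshor's exponential, $\mathbf{No}$ is an elementary extension of $\mathbb R_{\rm an,exp}$. The map $\exp:\mathbb J\to\mathfrak M$ is an isomorphism of ordered groups. For real $r>0$, $\mathfrak m\in\mathfrak M$, and infinitesimal $\varepsilon$,*
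$$\log\big(r\mathfrak m(1+\varepsilon)\big)=\log r+\log\mathfrak m+\sum_{i\ge1}(-1)^{i+1}\varepsilon^i/i.$$

## B Contraction Result

### B.1 Re-Statement of Theorem 1

**Theorem 1 (Formal).** *For every tame prior there are $C,K<\infty$ and $\kappa>0$ such that*
$$\mathbb E\sup_{n'\ge n}W_1(\pi_{n'},\pi_\infty)\le Cn^{-\kappa}\qquad(n\ge1),\tag{2}$$
*and the following are equivalent.*

*(i) The prior is identifiable.*

*(ii) The mean of $\pi_n$ converges to $\mu^\star$ almost surely.*

*(iii) For all $n\ge1$, $\ \mathbb E\sup_{n'\ge n}\int|v-\mu^\star|\,\pi_{n'}(dv)\le Cn^{-\kappa}$.*

*(iv) For all $n\ge1$ and $\eta\in(0,\frac12]$, with probability at least $1-\eta$,*
$$\pi_n(\{v:|v-\mu^\star|\le\eta^{-K}n^{-1/2}\})\ge1-\eta.$$

*(v) For all $\eta\in(0,\frac12]$, with probability at least $1-\eta$,*
$$\pi_n(\{v:|v-\mu^\star|\le\eta^{-K}\epsilon_n\})\ge1-\eta\quad\text{for every }n\ge1.$$

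### B.2 Preliminaries for the Proof of Theorem 1

**Logarithms with Restricted Range.** Let $\operatorname{Log}_s$ equal the natural logarithm on $[1/s,s]$ and $0$ elsewhere. A family indexed by $s\ge2$ is *moderate* if one first-order formula defines it using $s$, $\operatorname{Log}_s$, and subanalytic functions. Moderate families are definable.

**Lemma 5.** *If $(c_s)$ is a moderate family of real numbers, there is an integer $N$ with $|c_s|\le s^N$ for all large $s$.*

*Proof.* Fix a monomial $x>1$ in $\mathbf{No}$ and put $s=\exp x$. Write each $P\in\mathbb J$ as $P^\sharp+P^\flat$, where $P^\sharp$ collects the terms with monomials greater than $x$. The map $P\mapsto2P^\sharp+P^\flat$ is an ordered group automorphism of $\mathbb J$. Hence
$$\sigma(\exp P)=\exp(2P^\sharp+P^\flat)$$
is an ordered group automorphism of $\mathfrak M$. Extend it termwise to $\mathbf{No}$. The extension is an ordered field automorphism that fixes $\mathbb R$ and commutes with power series in infinitesimals. It therefore commutes with restricted analytic functions.

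A monomial $\mathfrak m=\exp P$ is fixed exactly when $P^\sharp=0$, that is, when $|P|\le Nx$ for some integer $N$. Thus
$$\sigma(\mathfrak m)=\mathfrak m\iff s^{-N}\le\mathfrak m\le s^N\text{ for some integer }N.\tag{3}$$
In particular $\sigma(s)=s$. Let $y=r\mathfrak m(1+\varepsilon)\in[1/s,s]$. By (3), $\mathfrak m$ is fixed. The monomials of $\log\mathfrak m$ then lie in $(1,x]\subset[1/s,s]$, so $\log\mathfrak m$ is fixed too. Fact B gives $\sigma(\log y)=\log\sigma(y)$. So $\sigma$ commutes with $\operatorname{Log}_s$.

By elementarity, the formula for $c_s$ has a unique solution $c\in\mathbf{No}$ at this $s$. Since $\sigma$ preserves the formula, $\sigma(c)=c$. Either $c=0$ or its leading monomial is fixed, and (3) gives $|c|\le s^N$ for some $N$.

If $|c_s|>s^N$ for arbitrarily large real $s$, then o-minimality gives this for all large real $s$. Elementarity would give it at $s=\exp x$, a contradiction. ∎

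**Disintegration.** Suppose a $C^1$ map $\Theta$ has constant rank $r$ near $\omega$. By the constant rank theorem, the images of all small neighborhoods of $\omega$ define the same germ at $\Theta(\omega)$. This is the germ of an embedded $r$-dimensional manifold, which we denote by $\mathcal M_\omega$.

**Lemma 6.** *Let $D\subset(0,1)^m$ and a bounded map $\Theta:D\to\mathbb R^k$ be definable. There is an open set $V\subset D$, with $D\setminus V$ null, on which $\Theta$ is $C^1$ with locally constant rank, and the following hold.*

*(a) If $\omega,\omega'\in V$ and $\Theta(\omega)=\Theta(\omega')$, then $\mathcal M_\omega=\mathcal M_{\omega'}$.*

*(b) There is a locally constant set $I=I(\omega)\subset\{1,\ldots,m\}$, of size equal to the rank, such that $\Psi_I=(\Theta,\omega_{I^c})$ is a local diffeomorphism into $\mathcal M_\omega\times\mathbb R^{m-|I|}$.*

*(c) Let $V_r$ be the rank-$r$ part of $V$. Put $\lambda=\sum_r\mathcal H^r|_{\Theta(V_r)}$ and $J=\det(\partial_I\Theta^\top\partial_I\Theta)^{1/2}$, with $J=1$ if $I=\emptyset$. For Borel $F\ge0$ vanishing outside $V$, define*
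$$b_I[F](\theta,z)=\sum_{\substack{\omega\in V:\ I(\omega)=I\\ \Psi_I(\omega)=(\theta,z)}}\frac{F(\omega)}{J(\omega)},\qquad A[F](\theta)=\sum_I\int_{[0,1]^{m-|I|}}b_I[F](\theta,z)\,dz.$$
*Then the image of $F\,d\omega$ under $\Theta$ is $A[F]\,d\lambda$.*

*(d) The objects $V,I,J$ are given by fixed first-order formulas in $\Theta$ over the real field. In a uniformly bounded definable family of maps, both $\lambda(\mathbb R^k)$ and the number of terms in $b_I$ are bounded.*

*Proof.* Let $O$ consist of the interior points of $D$ near which $\Theta$ is $C^1$ and each minor of its Jacobian vanishes either identically or nowhere. Then $O$ is open and $D\setminus O$ is null. Let $I(\omega)$ be the lexicographically first maximal independent set of Jacobian columns. It is locally constant on $O$, and the inverse function theorem gives (b).

Call $\omega\in O$ *bad* if some $\omega'\in O$ of no larger rank has the same image but a different germ. This condition is first-order. Indeed, $\mathcal M_\omega\subset\mathcal M_{\omega'}$ says that the image of each ball about $\omega'$ contains the image of some ball about $\omega$.

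We show that the bad set is null. Let $S_r$ be the image of the points of $O$ with rank at most $r$, and put $S_{-1}=\emptyset$. Then $\dim S_r\le r$. Let $E_r$ be the union of $S_{r-1}$ and the points of $S_r$ near which $S_r$ is not a $C^1$ manifold of dimension $r$. Cell decomposition and the frontier inequality give $\dim E_r<r$.

Every nonempty open set of rank-$r$ points has an image containing an $r$-manifold. So the rank-$r$ points mapped into $E_r$ form a definable set with empty interior, which is null. Now suppose $\omega$ has rank $r$ and $\Theta(\omega)\notin E_r$. No point of smaller rank has the same image. For each rank-$r$ point with that image, the germ is the germ of $S_r$. Hence $\omega$ is not bad.

Take $V$ to be the interior of the set of points of $O$ that are not bad. This gives (a), and shows that the sets $\Theta(V_r)$ are disjoint.

For (c), apply the area formula to $\omega_I\mapsto\Theta(\omega_I,z)$ on each slice of $\{I(\omega)=I\}$. Its Jacobian is $J$. Integrate over $z$ and sum over $I$.

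For (d), the fibers in $b_I$ are discrete by (b). Both bounds now follow from the facts on families in Appendix A. ∎

**Lemma 7.** *For a tame prior, there is a log-subanalytic function $(x,\psi)\mapsto\mu_t(x;\psi)\in[-1,1]$ that is a version of the CEPO for almost every $\psi$.*

*Proof.* Let $\rho$ be the density of $\omega=(\psi,U)$. Apply Lemma 6 to the subanalytic map $S(\omega)=(\psi,X(\omega))$. Put $F_0=\rho\mathbf 1_V$ and $F_1=(1+Y_t)F_0$, so that $0\le F_1\le2F_0$.

By (d), the functions $b_I[F_i]$ are subanalytic. By Fact A, both $A[F_i]$ are log-subanalytic on the subanalytic set $\{A[F_0]<\infty\}$. Set $\mu_t=A[F_1]/A[F_0]-1$ where $0<A[F_0]<\infty$, and $\mu_t=0$ elsewhere. By (c), this is a version of $\mathbb E[Y_t\mid\psi,X]$. ∎

**Finitely Many Moments.** Put $\Lambda(\psi,\xi)=\mathbb E^\psi e^{\langle\xi,Z\rangle}$ for $\xi\in[-1,1]^{d+2}$. The exponent is bounded, so $\Lambda$ is log-subanalytic by Fact A.

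**Lemma 8.** *For $q=2p+1$ and almost every $(\xi_1,\ldots,\xi_q)$, the law $P^\psi_{\rm obs}$ is a Borel function of $\Phi(\psi)=(\Lambda(\psi,\xi_j))_{j\le q}$.*

*Proof.* Two observational laws differ exactly when their transforms $\Lambda(\psi,\cdot)$ and $\Lambda(\psi',\cdot)$ differ. The transforms are analytic, so they then agree on a set of dimension at most $d+1$.

Consider the definable set of tuples $(\psi,\psi',\xi_1,\ldots,\xi_q)$ for which the transforms differ but agree at every $\xi_j$. Its dimension is at most $2p+q(d+1)<q(d+2)$. Its projection to the frequencies is therefore null. Off that projection, $\Phi$ determines the law. A definable section of $\Phi$ gives Borel measurability. ∎

Fix such frequencies. Let $\omega=(\psi,U)$, where $U$ generates the query, and write
$$\Theta(\omega)=(\Phi(\psi),X_0),\qquad\gamma(\omega)=\mu_t(X_0;\psi)=\mu^\star.$$
Both maps are bounded and log-subanalytic. By Lemma 8, $\pi_\infty=\mathrm{Law}(\gamma\mid\Theta)$.

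For an independently drawn query, append an independent parameter $\psi'\sim\pi$ to $\omega$, put $X_0=X(\psi',U)$, and use the version from Lemma 7. Nothing below changes. For Remark 2, replace $\gamma$ by half the treatment effect, which is log-subanalytic by Lemma 7 or Fact A.

**Stable Identification.** The next result is the central step.

**Proposition 9.** *Let $\omega$ have a bounded subanalytic density $\rho$ on $(0,1)^m$. Let $\Theta$ and $\gamma$ be bounded log-subanalytic maps into $\mathbb R^k$ and $[-1,1]$. There is $K_0<\infty$ such that the following hold for every $\eta\in(0,\frac12]$.*

*(a) For each $a\in[-2,2]$, some $\eta^{-K_0}$-Lipschitz $h_a:\mathbb R^k\to[0,3]$ satisfies*
$$\mathbb E\big|\mathbb E[f_a(\gamma)\mid\Theta]-h_a(\Theta)\big|\le3\eta.$$

*(b) If $\gamma$ is almost surely a measurable function of $\Theta$, some $\eta^{-K_0}$-Lipschitz $h:\mathbb R^k\to[-1,1]$ satisfies $\mathbb P(\gamma\ne h(\Theta))\le\eta$.*

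*Proof.* **Step 1: Restrict the logarithms.** Let $g_j$ be the arguments of the logarithms in $\Theta$ and $\gamma$. Put
$$D_s=\{\omega:1/s\le g_j(\omega)\le s\text{ for all }j\}.$$
The restrictions of $\Theta$ and $\gamma$ to $D_s$ are moderate families.

The $g_j$ are continuous on an open subanalytic set $W$ of full measure. On the compact set $\{\mathrm{dist}(\cdot,\mathbb R^m\setminus W)\ge1/u\}$, Lemma 5 bounds $\max_j(g_j+1/g_j)$ by a power of $u$ for large $u$. With (1), this gives $\mathbb P(\omega\notin D_s)\le Cs^{-c}$.

**Step 2: Cut off near singularities.** Apply Lemma 6 to $\Theta|_{D_s}$. Let $V_s$ be the part of the resulting open set near which $\gamma$ and $\rho$ are $C^1$. It has full measure in $D_s$. Define
$$\delta_s(\omega)=\mathrm{dist}(\omega,\mathbb R^m\setminus V_s),\qquad\mathcal K_s=\{\delta_s\ge1/s\},\qquad\chi_s=\min\{1,(s\delta_s-1)_+\}.$$
These families are moderate. The set $\mathcal K_s\subset V_s$ is compact, and $\chi_s$ is Lipschitz and vanishes outside it. By (1) and Step 1, $\mathbb E(1-\chi_s)\le Cs^{-c}$.

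**Step 3: The fiber sums are Lipschitz.** Put $F_a=\chi_s\rho f_a(\gamma)$. For fixed $s$ and $I$, we claim that $(\theta,z,a)\mapsto b_I[F_a](\theta,z)$ is Lipschitz on
$$\Theta(\mathcal K_s)\times[0,1]^{m-|I|}\times[-2,2].$$
This set is compact, so it suffices to argue near each $(\theta_0,z_0)$.

The set $\mathcal K_s^I=\mathcal K_s\cap\{I(\omega)=I\}$ is compact. Let $\omega_1,\ldots,\omega_j$ be its points with $\Psi_I(\omega_i)=(\theta_0,z_0)$. If there are none, the sum vanishes nearby.

Otherwise, let $\mathcal M$ represent the common germ at $\theta_0$ from Lemma 6(a). Every point of $\mathcal K_s\cap\Theta^{-1}(\theta_0)$ has an open neighborhood mapped into $\mathcal M$. The rest of $\mathcal K_s$ has a compact image avoiding $\theta_0$. Thus $\Theta(\mathcal K_s)\subset\mathcal M$ near $\theta_0$.

By Lemma 6(b), $\Psi_I$ has $C^1$ local inverses $\phi_i$ through the $\omega_i$. They are defined near $(\theta_0,z_0)$ in $\mathcal M\times\mathbb R^{m-|I|}$ and have disjoint ranges. By compactness, they account for all preimages in $\mathcal K_s^I$ of nearby points. So locally
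$$b_I[F_a]=\sum_{i\le j}(F_a/J)\circ\phi_i.$$
Each term is locally Lipschitz, which proves the claim.

**Step 4: The Lipschitz constants grow polynomially.** By Lemma 6(d), the number of terms in $b_I$ is bounded independently of $s$. Hence $b_I[F_a](\theta,z)$ is a moderate family of functions of $(\theta,z,a)$. Its least Lipschitz constant on the set in Step 3 is finite and first-order definable from it. Lemma 5 bounds this constant by $s^N$ for large $s$.

Integrating over $z$ shows that $A_a=A[F_a]$ is $Cs^N$-Lipschitz on $\Theta(\mathcal K_s)$, uniformly in $a$. The same holds for
$$B=A[\chi_s\rho]=A_{-2}-A_{-1}.$$
Also $0\le A_a\le3B$, and $B$ vanishes outside $\Theta(\mathcal K_s)$.

**Step 5: Take the ratio.** On $\{B\ge1/s\}$, the function $h_a=A_a/B$ is $Cs^{N+1}$-Lipschitz. Extend it to $\mathbb R^k$ with the same constant and clip it to $[0,3]$. Put $\chi=\chi_s\mathbf 1\{B(\Theta)\ge1/s\}$. By Lemma 6(c) and (d),
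$$\mathbb E(\chi_s-\chi)=\int_{\{B<1/s\}}B\,d\lambda\le C/s,$$
and
$$\mathbb E\big[\chi\,(f_a(\gamma)-h_a(\Theta))\mid\Theta\big]=0.\tag{4}$$
Take $s$ to be a sufficiently large fixed power of $1/\eta$. Then $\mathbb E(1-\chi)\le\eta$, and the Lipschitz constants are at most $\eta^{-K_0}$ for a fixed $K_0$.

By (4), the difference in (a) equals $\mathbb E[(1-\chi)(f_a(\gamma)-h_a(\Theta))\mid\Theta]$. Its $L^1$ norm is at most $3\eta$.

For (b), take $a=-1$ in (4) to get $(\gamma+1-h_{-1}(\Theta))\,\mathbb E[\chi\mid\Theta]=0$. The second factor vanishes with probability at most $\mathbb E(1-\chi)\le\eta$. Let $h$ be $h_{-1}-1$, clipped to $[-1,1]$. ∎

### B.3 Proof of Theorem 1

The strong law makes $P^\psi_{\rm obs}$ measurable with respect to $\mathcal F_\infty$, up to null sets. Given $(P^\psi_{\rm obs},X_0)$, the observations are independent of $\psi$. Thus, for any prior,
$$\mathrm{Law}(\mu^\star\mid\mathcal F_\infty)=\pi_\infty.\tag{5}$$

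The features are bounded, so
$$\mathbb E|\widehat\Theta_n-\Theta|^2\le C/n,\qquad\mathbb ER\le C,\quad\text{where }R=\sup_n|\widehat\Theta_n-\Theta|/\epsilon_n.\tag{6}$$
For the second bound, condition on $\omega$ and apply Hoeffding's maximal inequality on each block $2^j\le n<2^{j+1}$. For large $u$ this gives
$$\mathbb P(R>u)\le2q\sum_{j\ge0}\big((j+4)\log2\big)^{-cu^2}\le Ce^{-cu^2/2}.$$

**The Polynomial Bound.** Fix $a\in[-2,2]$ and put $\zeta=\mathbb E[f_a(\gamma)\mid\Theta]-h_a(\widehat\Theta_n)$. Proposition 9(a) and (6) give
$$\|\zeta\|_2\le3\sqrt\eta+C\eta^{-K_0}n^{-1/2}.$$
Choose $\eta=\frac12n^{-1/(2K_0+1)}$ and $\kappa=1/(8K_0+4)$. Then $\|\zeta\|_2\le Cn^{-2\kappa}$.

Write $H_{n'}(a)=\int f_a\,d(\pi_{n'}-\pi_\infty)$. The variable $h_a(\widehat\Theta_n)$ is $\mathcal F_n$-measurable, so (5) gives $H_{n'}(a)=\mathbb E[\zeta\mid\mathcal F_{n'}]-\zeta$ for $n'\ge n$. Doob's $L^2$ inequality yields, uniformly in $a$,
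$$\mathbb E\sup_{n'\ge n}|H_{n'}(a)|\le Cn^{-2\kappa}.$$

For $0<\delta\le1$, smooth each law by subtracting an independent uniform variable on $[0,\delta]$. This moves it by at most $\delta/2$ in $W_1$. The smoothed survival function at $a$ is the integral of $(f_a-f_{a+\delta})/\delta$. Since $W_1$ is the $L^1$ distance between survival functions,
$$W_1(\pi_{n'},\pi_\infty)\le\delta+\frac2\delta\int_{-2}^2|H_{n'}(a)|\,da.$$
Taking $\delta=n^{-\kappa}$ proves (2).

**Identifiability $\Rightarrow$ Contraction.** Under (i), inequality (2) is (iii). Statement (iii) implies (ii), because the supremum decreases in $n$ and tends to zero in $L^1$.

For (v), put $\delta=\eta^2/4$ and take $h$ from Proposition 9(b) at level $\delta$. By (6) and Markov's inequality, the event
$$E=\{\mu^\star=h(\Theta),\ R\le C/\delta\}$$
has probability at least $1-2\delta$. On $E$, for every $n$, the value $\mu^\star$ lies in the $\mathcal F_n$-measurable interval
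$$\mathcal I_n=\{v:|v-h(\widehat\Theta_n)|\le C\delta^{-K_0-1}\epsilon_n\}.$$
Consequently $\pi_n(\mathcal I_n^c)\le\mathbb P(E^c\mid\mathcal F_n)$. By Doob's maximal inequality, the right side exceeds $\eta$ for some $n$ with probability at most $2\delta/\eta$.

Outside an event of probability $2\delta+2\delta/\eta\le\eta$, every $\mathcal I_n$ therefore contains $\mu^\star$ and has posterior mass at least $1-\eta$. Its length is at most $\eta^{-K}\epsilon_n$ for a fixed $K$. This proves (v). For (iv), repeat the argument at one $n$, with $\sqrt n\,|\widehat\Theta_n-\Theta|$ in place of $R$ and $n^{-1/2}$ in place of $\epsilon_n$.

**Contraction $\Rightarrow$ Identifiability.** Under (ii), the posterior mean converges to $\mu^\star$ in probability. Under (iv) or (v), the posterior median does. In each case $\mu^\star$ is $\mathcal F_\infty$-measurable up to null sets. Then (5) gives $\pi_\infty=\delta_{\mu^\star}$. ∎

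### B.4 Proof of Corollary 2

Contraction implies identifiability by the last argument, since the medians converge.

Conversely, assume identifiability and condition on the mixture component (on both components, for an independent query). Construct $\Theta$ and $\gamma$ using the uniform density for the parameters. The actual law of $\omega$ is absolutely continuous. By Lemma 8, there is a Borel function $g$ with $\gamma=g(\Theta)$ on a Borel set $E$ of full probability.

By Lemma 6, countably many open charts cover almost every $\omega$ and have two properties. On each, $\Psi_I$ is a diffeomorphism onto a product $\mathcal M\times\mathcal B$ of an $r$-manifold and a box. Also, $\gamma\circ\Psi_I^{-1}$ is Lipschitz there.

In one chart, put $E_z=\{\theta:\Psi_I^{-1}(\theta,z)\in E\}$. Choose $z_1,z_2,\ldots$ so that $\bigcup_iE_{z_i}$ contains every $E_z$ up to an $\mathcal H^r$-null set. Such an essential union exists by $\sigma$-finiteness. By Fubini, almost every $\omega\in E$ in the chart has $\Theta(\omega)\in E_{z_i}$ for some $i$. For that $i$,
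$$\gamma(\omega)=g(\Theta(\omega))=h_i(\Theta(\omega)),\qquad h_i=\gamma\circ\Psi_I^{-1}(\cdot,z_i).$$

Extend each $h_i$ to a Lipschitz function on $\mathbb R^k$. Over all components and charts, we obtain countably many estimator sequences $\hat\mu_n=h_i(\widehat\Theta_n)$. By (6), almost surely at least one has $\sup_n|\hat\mu_n-\mu^\star|/\epsilon_n<\infty$.

Fix one sequence and an integer $L$. Let $E'$ be the event that this supremum is at most $L$. Identifiability puts $E'$ in $\mathcal F_\infty$, up to null sets. By Lévy's zero–one law, almost surely on $E'$,
$$\pi_n(\{v:|v-\mu^\star|\le2L\epsilon_n\})\ge\pi_n(\{v:|v-\hat\mu_n|\le L\epsilon_n\})\ge\mathbb P(E'\mid\mathcal F_n)\to1.$$
These countably many events cover a set of probability one. ∎

## C Validity of the Trained Estimator

*Proof of Theorem 3.* Take frequencies satisfying Lemma 8. Let $\mathcal L$ be the class of $L$-Lipschitz maps $\mathbb R^k\to[-1,1]$. The network $\hat h$ belongs to $\mathcal L$ and satisfies $\hat h(\theta_i)=v_i$. So it minimizes the empirical absolute loss over $\mathcal L$.

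Put $\mathcal R(h)=\mathbb E|h(\Theta)-\mu^\star|$. Proposition 9(b) gives $\inf_{\mathcal L}\mathcal R\le4L^{-1/K_0}$; for $L<2^{K_0}$ this bound is trivial. By (6), replacing $\Theta$ with $\widehat\Theta_{n_0}$ changes the risk by at most $CLn_0^{-1/2}$.

Each loss $(\theta,v)\mapsto|h(\theta)-v|$ is $(L+1)$-Lipschitz on a fixed bounded subset of $\mathbb R^{k+1}$. Since $k+1\ge3$, the expected $W_1$ distance between a law on this set and its empirical measure is at most $CM^{-1/(k+1)}$ [15]. Empirical and population risks thus differ, uniformly on $\mathcal L$, by at most $CLM^{-1/(k+1)}$ in expectation. Hence
$$\mathbb E\,\mathcal R(\hat h)\le4L^{-1/K_0}+CL\big(n_0^{-1/2}+M^{-1/(k+1)}\big).$$

Let $\Theta'$ consist of the exact moments of $Q$ and the query $X'$. The features are Lipschitz, so under any coupling
$$|\Theta'-\Theta|\le CW_1(Q,P^\psi_{\rm obs})+|X'-X_0|.$$
Also $\mathbb E|\widehat\Theta'_n-\Theta'|\le Cn^{-1/2}$. Every $h\in\mathcal L$ therefore has test risk at most $\mathcal R(h)+CL(\Delta+n^{-1/2})$. Apply this to $\hat h$, conditionally on the training tasks. ∎

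## D Details of the Examples

*Proof of Proposition 4.* In all three examples, $X=0$, $t=1$, and $\psi$ is uniform.

**(a)** Let $T$ be an independent fair coin and $Y_0=Y_1\sim\mathrm{Bernoulli}(\psi)$. The posterior is a beta law whose mean is within $1/n$ of the sample mean and whose variance is $O(1/n)$. Its median is thus within $O(n^{-1/2})$ of the sample mean. The law of the iterated logarithm gives the claim.

**(b)** Let $\psi\in(0,1)^2$ and $\beta=\mathbf 1\{\psi_2>\frac12\}$. Set $T=0$, $Y_1=\beta$, and $Y_0\sim\mathrm{Bernoulli}(\beta\psi_1^j)$. The prior is identifiable, since $\mu^\star=\beta=\mathbf 1\{\mathbb E^\psi Y_0>0\}$.

When $\beta=0$, all observations vanish and the posterior mean is $a_n/(1+a_n)$, where
$$a_n=\int_0^1(1-w^j)^n\,dw\ge\tfrac12(2n)^{-1/j}.$$
This mean is at least $n^{-1/j}/8$.

**(c)** Take a Cantor set $\mathcal C\subset[0,1]$ of measure $\frac12$, with $2^j$ intervals remaining after stage $j$. Choose increasing $n_j$ with $\alpha_{n_j}\le4^{-j}$. Let $\varphi_j\ge0$ be smooth and positive exactly on the gaps removed at stage $j$, scaled so that $\|\varphi_j\|_{C^j}\le2^{-j}/n_j$.

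The function $g(w)=\int_0^w\sum_j\varphi_j$ is smooth and strictly increasing. Set $T=0$, $Y_1=\psi$, and $Y_0=g(\psi)+U$, with $U$ uniform. This prior is identifiable.

On a stage-$j$ interval $\mathcal I$, the function $g$ varies by at most $2^{-j}/n_j$. For $\psi\in\mathcal I$, the laws of $n_j$ observations are therefore within $2^{-j}$ in total variation of one fixed law. For any estimator and any $L$,
$$\mathbb P\big(\psi\in\mathcal I,\ |\hat\mu_{n_j}-\psi|\le L\alpha_{n_j}\big)\le2L4^{-j}+2^{-j}\,\mathrm{length}(\mathcal I).$$
Summing over the $2^j$ intervals gives at most $(2L+1)2^{-j}$, which tends to zero. So, almost surely on $\{\psi\in\mathcal C\}$, the sequence $|\hat\mu_n-\psi|/\alpha_n$ is unbounded. ∎
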